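# Fair Clustering with Overlapping Groups in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Jiang and Vishnoi [HJV19] used coresets to make fair clustering with overlapping groups scalable, and left open whether a constant approximation can be computed in near-linear time. Coresets alone do not settle this when the number $k$ of clusters is large, because a linear program must still be solved on the coreset.

We give a constant-factor approximation for fair $k$-median, $k$-means and $k$-center whose running time in Euclidean space does not depend on $k$. Let $\Gamma$ be the number of distinct group memberships, and let $\Delta$ be the largest number of groups containing one point. The running time is $\tilde O(n\Gamma\Delta^3)$ in fixed dimension, and $\tilde O(n^{1+\delta}(d+\Gamma\Delta^3))$ in arbitrary dimension $d$, for any constant $\delta>0$. As in the polynomial-time algorithm of Bera et al., the fairness constraints hold up to an additive $O(\Delta)$.

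We also show that the product $n\Gamma$ is conditionally optimal for $k$-median and $k$-means in high dimension, even with polylogarithmic ratio and violation. In particular, $o(\log n)$ groups can be handled in almost-linear time, while $\Theta(\log n)$ groups require almost-quadratic time under the Hitting Set conjecture. Our main tool is an accelerated method for linear programs in which each constraint is updated at its own rate.

## 1 Introduction

When a clustering is used to make decisions about people, one often wants every cluster to represent each protected group in about the right proportion. Chierichetti et al. [CKLV17] formalized this for two groups. Bera et al. [BCFN19] allowed any number of overlapping groups, each with its own lower and upper proportion. They obtained a constant approximation that misses each fairness constraint by at most $4\Delta+3$ points. Their algorithm solves linear programs with $nk$ variables.

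Two approaches to faster algorithms have been studied. Backurs et al. [BIO+19] used a tree embedding, which gives near-linear time for two groups at the cost of a logarithmic ratio. Huang, Jiang and Vishnoi [HJV19] constructed coresets for overlapping groups and identified the relevant parameter $\Gamma$. They posed the design of a near-linear-time $O(1)$-approximation for fair $(k,z)$-clustering as an open problem.

Fair coresets have since become much smaller [BFS21, BCJ+22, HLLW25, PSSW26]. They still need $k\Gamma$ points in the worst case, as $k$ locations that each hold every membership show. The linear program on the coreset is therefore cheap only when $k\Gamma$ is a small power of $n$. It is a multicommodity transportation problem whose commodities are coupled at every center, so fast single-commodity flow algorithms do not apply. To our knowledge, no constant approximation with violation $O(\Delta)$ was known to run in subquadratic time for all $k$, even for a constant number of overlapping groups.

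**Our contributions.** We give an almost-linear-time algorithm and a matching conditional lower bound; see Table 1.

- For all $k$, all group structures and all proportions, we compute an $O(1)$-approximation with additive violation $12\Delta+18$ (Theorem 4.1). For a constant number of groups the time is $\tilde O(n)$ in fixed dimension, and $\tilde O(dn^{1+\delta})$ in any dimension.
- For $k$-median and $k$-means with $\Gamma\le n^\gamma$, time $n^{1+\gamma-o(1)}$ is necessary under $\forall\exists$-SETH, for every $\gamma\in(0,1]$. The case $\gamma=1$ follows from the Hitting Set conjecture with $O(\log n)$ groups (Theorem 7.1). So the factor $\Gamma$ of [HJV19] is a cost of the problem itself, whether or not one uses coresets.

With overlapping groups, some violation is necessary unless $\mathrm P=\mathrm{NP}$ (Remark 7.3).

The main technical result is a solver for linear programs (Theorem 5.1). Known accelerated methods for such programs update all constraints at the rate required by the widest one. Ours charges each constraint only for its own width.

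**Table 1.** Algorithms for fair clustering. Here $\rho$ is the ratio of an unconstrained algorithm.

| | overlapping | ratio | violation | time |
|---|---|---|---|---|
| [BIO+19] | no | $\tilde O(d\log n)$ | $0$ | near-linear, plus unconstrained $k$-median |
| [BCFN19] | yes | $\rho+2$ | $4\Delta+3$ | LPs with $nk$ variables |
| [HJV19] | yes | $O(1)$ | $O(\Delta)$ | LPs with $\Omega(k^2\Gamma)$ variables |
| [BFS21] | yes | $1+\varepsilon$ | $0$ | exponential in $k\Gamma$ |
| This, fixed $d$ | yes | $O(1)$ | $12\Delta+18$ | $\tilde O(n\Gamma\Delta^3)$ |
| This, any $d$ | yes | $O(1)$ | $12\Delta+18$ | $\tilde O(n^{1+\delta}(d+\Gamma\Delta^3))$ |
| This, lower bound | yes | polylog | polylog | $(n\Gamma)^{1-o(1)}$, conditional |

### 1.1 Other related works

Bercea et al. [BGK+19] gave LP-based algorithms for disjoint groups. Cheng et al. [CMSD26] recently improved the ratio for fair $k$-means, also by linear programming. When the groups are disjoint and the proportions are prescribed exactly, the problem splits into single-commodity problems [BFLS20].

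Our solver is closest to the $\tilde O(1/\varepsilon)$-iteration methods for box-simplex games that began with Sherman's area convexity [She17, JST19, JT23]. Like them, it lets the primal point set the scale of the dual steps. It also borrows optimistic updates [RS13] and the idea of doubling a bet after a gain [SM12]. Evaluating different terms at different rates is the theme of gradient sliding [Lan16].

Our rounding step combines the Beck–Fiala argument [BF81] with Rothvoss's Gaussian projection [Rot17]. Near-linear-time discrepancy algorithms of this kind appear in [JSS23, JRT24]. The lower bound uses ill-conditioned sign matrices, in the spirit of [AV97]. Rohatgi [Roh19] earlier used the Hitting Set conjecture for the earth mover distance.

## 2 Problem definition

The input is a multiset $X$ of $n$ unweighted points in a metric space, an integer $k$, nonempty groups $P_1,\dots,P_l\subseteq X$, and vectors $\alpha,\beta\in[0,1]^l$. Put $P_0=X$. The *profile* of a point $x$ is $\{j\in[l]:x\in P_j\}$. There are $\Gamma$ distinct profiles, each of size at most $\Delta$, so $l\le\Gamma\Delta$.

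**Definition 2.1 ($\lambda$-fair clustering).** A partition of $X$ into at most $k$ clusters $C_i$ with centers $c_i$ is *$\lambda$-fair* if
$$\alpha_j|C_i|-\lambda\le|C_i\cap P_j|\le\beta_j|C_i|+\lambda\qquad\text{for all } i \text{ and all } j\in[l].$$
Its cost is $\big(\sum_i\sum_{x\in C_i}\mathrm{dist}(x,c_i)^z\big)^{1/z}$. The least cost of a $0$-fair clustering is $\mathsf{OPT}$.

The cases $z=1,2,\infty$ are $k$-median, $k$-means and $k$-center. Ratios for the usual $k$-means objective are the squares of ours. We assume that the single cluster $X$ is $0$-fair, since otherwise no clustering is.

A *fractional assignment* is a map $\sigma:X\times[k]\to[0,1]$ with $\sum_i\sigma(x,i)=1$ for each $x$. Its *loads* are $L_{ij}(\sigma)=\sum_{x\in P_j}\sigma(x,i)$, for $0\le j\le l$.

We scale so that nonzero distances in $X$ lie in $[1,\Phi]$. The notation $\tilde O$ hides factors polylogarithmic in $n\Phi$. We count arithmetic operations on reals, including $\exp$, $\ln$ and square roots.

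## 3 Technical overview

We start from an unconstrained clustering and reassign points among its centers. An averaging argument shows that a cheap fair fractional assignment exists in which every cluster keeps its size $n_i$. This bounds in advance the mass that each constraint can involve.

An additive error of $1$ in a cluster of size $n_i$ is a relative error of $1/n_i$. An accelerated method reaches this in about $n_i$ updates, and $\sum_i n_i=n$. So the work would be linear if each cluster were updated only as often as its own size demands. Running all clusters at the rate of the largest can take quadratic time. Two steps make the linear budget attainable.

First, we write the assignment problem as a sparse flow problem. Points climb one tree and descend another, and each conservation constraint involves at most four vectors. The network is arranged so that conservation errors can be pushed toward the leaves. There they spread out instead of accumulating, and the cost does not increase.

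Second, we let every constraint run on its own clock. It exerts a force on its variables, and the variables are kept in equilibrium with the cost vector. We show that the work done by a constraint grows exponentially with its accumulated violation, whatever the other constraints do. Equilibrium bounds the total work, so all violations are small.

For the lower bound, we build many slightly unfair sites and one depot. A site can be repaired cheaply only by importing points whose profile is orthogonal to a vector encoded at that site. An approximate clustering then answers many orthogonality queries at once.

## 4 Fair clustering in almost-linear time

The main theorem is the following.

**Theorem 4.1 (Scalable fair clustering).** Fix $\delta\in(0,1)$ and $z\in\{1,2,\infty\}$. A randomized algorithm finds, with high probability, a $(12\Delta+18)$-fair clustering of cost $O(1)\cdot\mathsf{OPT}$, in time

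1. $\tilde O(n\Gamma\Delta^3)$ in $\mathbb R^d$ for fixed $d$;
2. $\tilde O(n^{1+\delta}(d+\Gamma\Delta^3))$ in $\mathbb R^d$ for arbitrary $d$;
3. $\tilde O(nk+n^{1+\delta}\Gamma\Delta^3)$ in an arbitrary metric.

In cases 2 and 3 the ratio is polynomial in $1/\delta$. Cases 1 and 2 also hold for every other constant $z\ge1$.

Fix any clustering $V_1,\dots,V_k$ with distinct centers $c_1,\dots,c_k\in X$, sizes $n_i=|V_i|\ge1$, and cost $\mathsf{APX}$. Let $c(x)$ be the center of $x$ in this clustering. For finite $z$, the *transport cost* of a fractional assignment is
$$T(\sigma)=\sum_{x,i}\sigma(x,i)\,\mathrm{dist}(c(x),c_i)^z .$$

**Lemma 4.2 (Cluster sizes can be kept).** There is a fractional assignment $\sigma^*$ with $L_{i0}(\sigma^*)=n_i$ and $\alpha_jn_i\le L_{ij}(\sigma^*)\le\beta_jn_i$ for all $i\in[k]$, $j\in[l]$, and with $T(\sigma^*)^{1/z}\le2(\mathsf{APX}+\mathsf{OPT})$.

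*Proof.* For $x$ in a cluster $O$ of an optimal fair solution, put $\sigma^*(x,i)=|O\cap V_i|/|O|$. Then
$$L_{ij}(\sigma^*)=\sum_O|O\cap V_i|\cdot\frac{|O\cap P_j|}{|O|},$$
which gives the claims on loads. Moreover,
$$T(\sigma^*)=\sum_O\frac1{|O|}\sum_{x,x'\in O}\mathrm{dist}(c(x),c(x'))^z.$$
Bound each distance by the path $c(x),x,o,x',c(x')$, where $o$ is the center of $O$, and apply Minkowski's inequality. ∎

### 4.1 The tree case

The algorithm sees the metric only through the following structure.

**Definition 4.3 (Routing tree).** A *$(t,D,H)$-routing tree*, with $t\ge1$, is a rooted tree with leaf set $[k]$, at most two children per node, and at most $H$ nodes on each root-to-leaf path. Each node $\tau$ has a possibly empty set $I_\tau\subseteq[k]$ and a price $r_\tau\in[0,t\Phi]$, such that:

- **(R1)** If $i'$ is a leaf of the subtree of $\tau$ and $i\in I_\tau$, then $\mathrm{dist}(c_{i'},c_i)\le r_\tau$.
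- **(R2)** For all $i',i\in[k]$, some node $\tau$ on the path from $i'$ to the root has $i\in I_\tau$ and $r_\tau\le t\cdot\mathrm{dist}(c_{i'},c_i)$.
- **(R3)** Each $i$ lies in at most $D$ of the sets $I_\tau$.

**Theorem 4.4 (Fair reassignment on a routing tree).** Let $1\le z\le\log_2n$. Given a $(t,D,H)$-routing tree, Algorithm 1 finds with high probability a $(12\Delta+18)$-fair clustering with centers $c_1,\dots,c_k$ and cost at most $7t(\mathsf{APX}+\mathsf{OPT})$. Its running time is $\tilde O(n\Gamma\Delta^3D^2H^2)$.

**The linear program.** Let $s_\tau\in\mathbb Z^\Gamma$ count, by profile, the points in the clusters $V_i$ with $i$ below $\tau$. For each $\tau$ with $I_\tau\neq\emptyset$, build a balanced binary *distribution tree* with leaf set $I_\tau$. Let $G\in\{0,1\}^{(l+1)\times\Gamma}$ record which profiles lie in which of $P_0,\dots,P_l$.

The variables are nonnegative vectors, called *blocks*. Each has a *mass bound*, which is an upper bound on its $\ell_1$ norm.

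- Each node $\tau$ has a block $\mathrm{up}_\tau\le s_\tau$, with mass bound $\|s_\tau\|_1$. It is fixed to $0$ at the root.
- Each leaf $i$ has a block fixed to $s_i$, with mass bound $n_i$.
- Each node $\omega$ of a distribution tree has a block $f_\omega\in\mathbb R^\Gamma$. Its mass bound is the sum of $n_i$ over the leaves below $\omega$. In the tree of $\tau$, we call the root block $\mathrm{out}_\tau$ and the leaf blocks $f_{\tau,i}$. If $I_\tau=\emptyset$, we put $\mathrm{out}_\tau=0$.
- Each center has a block $w_i\in\mathbb R^{l+1}$ with $w_{i0}=n_i$ and $\alpha_jn_i\le w_{ij}\le\beta_jn_i$. Its mass bound is $(\Delta+1)n_i$.

Let $\mathrm{in}_\tau$ be $s_\tau$ at a leaf, and otherwise the sum of the blocks $\mathrm{up}$ of the children of $\tau$. The program minimizes $\sum_\tau r_\tau^z\|\mathrm{out}_\tau\|_1$ subject to
$$\mathrm{up}_\tau+\mathrm{out}_\tau=\mathrm{in}_\tau,\qquad f_\omega=\sum_{\omega'\text{ child of }\omega}f_{\omega'}\quad(\omega\text{ internal}),\tag{1}$$
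$$G\sum_{\tau:\,i\in I_\tau}f_{\tau,i}=w_i.\tag{2}$$

> **Algorithm 1: FairReassign**
> 1. Set $\eta=1/(2H(D+1))$. Apply Theorem 5.1 with $\ell_1$ tolerance $\eta$ for each vector equation (1), tolerance $1$ for each vector equation (2), and additive cost error $1/8$.
> 2. Convert the solution to a fractional assignment (Lemma 4.5).
> 3. Round the assignment (Lemma 6.1).

**Analysis.** The structural fact we need is that errors in (1) can be removed without raising the cost.

**Lemma 4.5 (Repair).** From the solution of Step 1 we can compute, in time $O(n\Gamma(D+H))$, a fractional assignment $\sigma$ with $O(n\Gamma D)$ nonzero entries such that
$$|L_{ij}(\sigma)-w_{ij}|\le2\ \text{ for all }i,j,\qquad T(\sigma)\le\sum_\tau r_\tau^z\|\mathrm{out}_\tau\|_1 .$$

*Proof.* We use the following splitting step. Suppose some vectors lie in given boxes, and $q$ lies in the sum of those boxes. We can change the vectors, within their boxes, so that they sum to $q$. Moving all vectors in the same direction in each coordinate makes the total $\ell_1$ change equal to the distance from $q$ to the old sum.

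Process the routing tree from the top, starting with $\mathrm{up}'=0$ at the root. Given $0\le\mathrm{up}'_\tau\le s_\tau$, define coordinatewise
$$q_\tau=\min(\mathrm{up}'_\tau+\mathrm{out}_\tau,\ s_\tau),\qquad \mathrm{out}'_\tau=q_\tau-\mathrm{up}'_\tau .$$
Then $0\le\mathrm{out}'_\tau\le\mathrm{out}_\tau$. Since $\mathrm{in}_\tau\le s_\tau$, both $|q_\tau-\mathrm{in}_\tau|$ and $\mathrm{out}_\tau-\mathrm{out}'_\tau$ are coordinatewise at most $|\mathrm{up}'_\tau+\mathrm{out}_\tau-\mathrm{in}_\tau|$. This last vector has norm at most $\|\mathrm{up}'_\tau-\mathrm{up}_\tau\|_1+\eta$.

At an internal node, split $q_\tau$ among the children to define their vectors $\mathrm{up}'$. At a leaf $i$, leave the remainder $s_i-q_i$ at center $i$. By induction, every remainder and every difference $\mathrm{out}_\tau-\mathrm{out}'_\tau$ has norm at most $H\eta$.

Next split $\mathrm{out}'_\tau$ down its distribution tree, imposing only nonnegativity. Each level adds at most $\eta$ to the change, and there are at most $\lceil\log_2k\rceil\le H$ levels. So $\|f'_{\tau,i}-f_{\tau,i}\|_1\le2H\eta$.

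The flow is now conserved exactly. The vector received by center $i$ differs from $\sum_\tau f_{\tau,i}$ by at most $(2D+1)H\eta\le1$ in $\ell_1$. With the tolerance in (2), this gives the bound on loads.

Finally, treat each profile separately and process the routing tree from the bottom. Keep a linked list of points that still have unassigned mass, and serve the remainders and the demands $f'_{\tau,i}$ from its front. Each step exhausts a point or a demand, which bounds the time and the support. Remainders have transport cost zero, so (R1) gives the bound on $T(\sigma)$. ∎

### 4.2 Proof of Theorem 4.4

*Feasibility.* For $x\in V_{i'}$, send the mass $\sigma^*(x,i)$ from leaf $i'$ up to the node given by (R2), and then down to $i$. Put $w_{ij}=L_{ij}(\sigma^*)$. Center $i$ receives exactly $n_i$, so all mass bounds hold. The objective is at most $t^zT(\sigma^*)$.

*Running time.* We use the notation of Theorem 5.1. Every block occurs in one or two constraints. A constraint (1) has $\kappa_v=1$ and $N_v=O(\Gamma)$. By (R3), the mass bounds in these constraints sum to $O(nDH)$. They therefore cost $\tilde O(\Gamma nDH/\eta)$ in total. Constraint (2) for center $i$ has $N_v=O(D\Gamma\Delta)$ and $M_v\le(\Delta+1)(D+\Delta+1)n_i$. These cost $\tilde O(n\Gamma\Delta^3D^2)$ in total. We may take $U=n(t\Phi)^z$, whose logarithm is $\tilde O(1)$. Steps 2 and 3 fit within the same bound.

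*Fairness.* By Lemmas 4.5 and 6.1, each final load is within $6\Delta+9$ of $w_{ij}$. Hence
$$|C_i\cap P_j|\le\beta_jn_i+6\Delta+9\le\beta_j|C_i|+12\Delta+18,$$
and the lower constraint is symmetric.

*Cost.* The final assignment $\sigma'$ satisfies $T(\sigma')\le2t^zT(\sigma^*)+1/4$. It is integral, so $T(\sigma')$ is $0$ or at least $1$. In both cases $T(\sigma')\le3t^zT(\sigma^*)$. By Minkowski's inequality and Lemma 4.2, the cost is at most
$$\mathsf{APX}+T(\sigma')^{1/z}\le\mathsf{APX}+6t(\mathsf{APX}+\mathsf{OPT}).\qquad∎$$

### 4.3 Extending to Euclidean and general metrics

An *$(a,D_0)$-cover at radius $R$* [AP90], with $a\ge1$, is a family of sets of centers with three properties. Each set has diameter at most $aR$. Each center lies in at most $D_0$ sets. Each center has a designated *home set* that contains all centers within distance $R$ of it.

**Lemma 4.6 (From covers to routing trees).** Given $(a,D_0)$-covers at the radii $R_j=(4a)^j$, we can build a routing tree with $t=16a^2$, $D=\tilde O(D_0)$ and $H=\tilde O(1)$, in time $\tilde O(kD_0)$.

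*Proof.* Level $0$ consists of the leaves, with $I_i=\{i\}$ and price $0$. For $j\ge1$, choose a representative leaf below each node of level $j-1$. Nodes whose representatives have the same home set $U$ at radius $R_j$ receive a common parent $\tau$, with $I_\tau=U$ and $r_\tau=2aR_j$.

We claim that $I_\tau$ and the leaves below $\tau$ together have diameter at most $r_\tau$. By induction, each of these leaves is within $2aR_{j-1}=R_j/2$ of a representative in $U$. So the diameter is at most $aR_j+R_j\le r_\tau$. This gives (R1).

For $i'\ne i$, take the least $j\ge1$ with $\mathrm{dist}(c_{i'},c_i)\le R_j/2$. Then $R_j\le8a\cdot\mathrm{dist}(c_{i'},c_i)$. The representative of the level-$(j-1)$ ancestor of $i'$ is within $R_j$ of $c_i$. Hence $i\in I_\tau$ for the level-$j$ ancestor $\tau$, which gives (R2). For $i'=i$, use the leaf.

Stop at the first level with $R_j\ge2\Phi$. Add a root and replace high-degree branchings by balanced binary trees. The added nodes get empty sets and price $0$. ∎

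**Lemma 4.7 (Covers from spanners).** Given a $t_0$-spanner on the centers with $m$ edges, an $(O(t_0/\delta),\tilde O(n^\delta))$-cover at any radius $R$ can be found with high probability in time $\tilde O(mn^\delta)$.

*Proof.* We use the partitions of Miller, Peng and Xu [MPX13]. Let $b=\delta\ln n/(2t_0R)$. Each vertex $u$ draws an exponential variable $e_u$ of rate $b$. Each vertex $v$ joins the $u$ that minimizes the spanner distance from $u$ to $v$ minus $e_u$.

Discard the partition if some $e_u$ exceeds $3\ln n/b$, which has probability at most $n^{-2}$. Otherwise its parts have diameter $O(t_0R/\delta)$. By memorylessness, the two smallest values at $v$ differ by more than $2t_0R$ with probability at least $e^{-2bt_0R}=n^{-\delta}$. In that case the part of $v$ contains its spanner ball of radius $t_0R$, and can serve as its home set.

One shortest-path computation gives the partition. A second, started from the edges between parts, identifies the vertices whose balls are uncut. The parts of $\tilde O(n^\delta)$ independent partitions form the cover. ∎

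*Proof of Theorem 4.1.* We use the following known results.

- Any $n$ points in $\mathbb R^d$ have an $O(\delta^{-1/2})$-spanner with $\tilde O(n^{1+\delta})$ edges, computable in time $\tilde O(dn^{1+\delta})$ [HIS13]. For fixed $d$, a $2$-spanner with $O(n)$ edges takes time $\tilde O(n)$ [CK95].
- Any $k$-point metric has an $O(1/\delta)$-spanner with $O(k^{1+\delta})$ edges, computable in expected time $O(k^2)$ [BS07].
- For constant $z$, unconstrained Euclidean clustering has a $\mathrm{poly}(1/\delta)$-approximation in time $\tilde O(dn^{1+\delta})$, and an $O(1)$-approximation in time $\tilde O(n)$ for fixed $d$ [JJLL25, Corollaries 5.9 and 5.11].
- Unconstrained $k$-center has an $O(1)$-approximation in time $\tilde O(m)$ on graphs with $m$ edges [Tho04], which we apply to a spanner.
- In general metrics, constant approximations for $z\in\{1,2,\infty\}$ take time $\tilde O(nk)$ [MP04, Gon85].

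Compute an unconstrained solution. In the Euclidean cases, assign points to centers by one shortest-path computation in a spanner. Move each center to the nearest point of its cluster, which at most doubles the cost. Drop empty clusters and merge clusters with equal centers. Now $\mathsf{APX}=O(\mathsf{OPT})$.

For fixed $d$, take a grid with cells of diameter $R$. For each cell that contains a center, form the set of centers within distance $R$ of the cell. This is a $(3,O_d(1))$-cover. In the other cases use Lemma 4.7. Apply Lemma 4.6 and Theorem 4.4, and replace $\delta$ by $\delta/2$.

For $z=\infty$, apply Theorem 4.4 with exponent $\log_2n$. The two norms differ by a factor of at most $2$. ∎

## 5 Linear programs with one rate per constraint

Notation in this section is local. The variable $\xi$ consists of blocks $\xi_b$. Each block lies in a set
$$Q_b=\{\xi_b:\ \mathrm{lo}_b\le\xi_b\le\mathrm{hi}_b,\ \|\xi_b\|_1\le m_b\},\qquad \mathrm{lo}_b\ge0,\quad m_b\ge1.$$
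Let $Q=\prod_bQ_b$, and let $N$ be the total number of coordinates.

A constraint $v\in V$ is an equation $A_v\xi=0$. Here $A_v$ is a nonzero matrix with entries in $\{0,\pm1\}$ that acts on a set $B_v$ of blocks. Every block belongs to one or two of the sets $B_v$. We use three parameters:

- $\kappa_v$ is the largest number of nonzeros in a column of $A_v$;
- $N_v$ is the number of nonzeros of $A_v$ plus the number of coordinates in $B_v$;
- $M_v=\kappa_v\sum_{b\in B_v}m_b$ is the *width* of $v$.

**Theorem 5.1 (Multirate solver).** Let $c\ge0$. Suppose that some $\xi^*\in Q$ satisfies all constraints and has $\langle c,\xi^*\rangle\le U$, where $U$ is given. For any $\varepsilon>0$ and tolerances $\eta_v>0$, we can deterministically find $\bar\xi\in Q$ with
$$\langle c,\bar\xi\rangle\le\langle c,\xi^*\rangle+\varepsilon,\qquad\|A_v\bar\xi\|_1\le\eta_v\ \text{ for all }v.$$
The running time is $\sum_vN_v(1+M_v/\eta_v)$, up to factors polylogarithmic in $N$, $\max_bm_b$ and $2+U/\varepsilon$.

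### 5.1 The algorithm

Write $\tilde\xi=\xi+\frac1N\mathbf 1$. Logarithms, square roots and absolute values of vectors are taken coordinatewise. Set
$$\Lambda=1+\ln(1+N\max_bm_b),\qquad K_v=72\Lambda M_v,\qquad \rho_0=\varepsilon/|V|,$$
$$P=\log_2(2+|V|+U/\rho_0),\qquad R_v=\lceil5K_vP/\eta_v\rceil .$$

We construct a piecewise constant trajectory $\xi(t)\in Q$ for $t\in[0,1)$. Constraint $v$ divides this interval into $R_v$ equal *rounds*, and groups consecutive rounds into *phases*.

Within a phase, number the rounds $r=1,2,\dots$. Let $y_r$ and $\ell_r$ be the averages of $\tilde\xi(t)$ and $\ln\tilde\xi(t)$ over round $r$, restricted to $B_v$. Each phase starts afresh with $y_0=\frac1N\mathbf 1$ and $\ell_0=\ln y_0$. For each nonzero row $a$ of $A_v$, define
$$e_r=\langle a,y_r-y_0\rangle,\qquad u_r=\langle|a|,y_r\rangle,\qquad S_r=e_1+\dots+e_r,$$
$$Z_r=(S_r,u_r)\in\mathbb R^2,\qquad \nu_r=(\lambda_r,\mu_r)=Z_r/\|Z_r\|_2 .$$
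The dependence on $a$ is suppressed. Thus $S_r$ is the accumulated violation of the row, and $u_r$ is the mass it currently involves. We have $\nu_0=(0,1)$, and we set $\nu_{-1}=\nu_0$. A dot denotes a backward difference, so $\dot\lambda_r=\lambda_r-\lambda_{r-1}$.

During round $r$, the *force* of $v$ is the following vector, supported on $B_v$:
$$F_v(t)=\sum_a\Big[(\lambda_{r-1}+\dot\lambda_{r-1})\,a-\dot\mu_{r-1}\,|a|\Big]+32\kappa_v\big(\ln\tilde\xi(t)-\ell_{r-1}\big).\tag{3}$$

> **Algorithm 2: MultirateLP**
> 1. In its phase $p=0,1,\dots$, constraint $v$ has weight $\rho_v(t)=2^p\rho_0R_v/K_v$.
> 2. The phase ends after the first round with $\sum_a|S_r|\ge4K_v$.
> 3. At every time, $\xi(t)$ is the point of $Q$ that satisfies
> $$\Big\langle c+\sum_v\rho_v(t)F_v(t),\ \xi(t)-\xi\Big\rangle\le0\qquad\text{for all }\xi\in Q.\tag{4}$$
> 4. Return $\bar\xi=\int_0^1\xi(t)\,dt$.

Condition (4) separates over blocks. In each block it is the optimality condition for minimizing $\langle q,\xi_b\rangle+W\sum_g(\tilde\xi_g\ln\tilde\xi_g-\tilde\xi_g)$ over $Q_b$, where $q$ and $W>0$ depend only on completed rounds. The minimizer is obtained by clipping $\theta e^{-q_g/W}-1/N$ to $[\mathrm{lo}_g,\mathrm{hi}_g]$ in each coordinate $g$. Here $\theta$ is the largest number in $(0,1]$ for which the mass bound holds, and it is found by sorting.

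When a round of $v$ ends, only the blocks in $B_v$ need to be recomputed. The running integrals of $\tilde\xi_b$ and $\ln\tilde\xi_b$ are updated whenever block $b$ is recomputed. So a round costs $N_v$ operations up to logarithmic factors, which gives the claimed running time.

**Analysis.** The key lemma holds for an arbitrary trajectory. This is what allows the other constraints to move the variables in the middle of a round.

**Lemma 5.2 (Work bounds violation).** For any piecewise constant trajectory in $Q$ and the first $R$ rounds of any phase of $v$,
$$\sum_{r=1}^R\ \operatorname*{avg}_{t\in\text{round }r}\ \langle F_v(t),\xi(t)-\xi^*\rangle\ \ge\ \sum_a|S_R|-K_v .$$

*Proof.* Let $m=\sum_{b\in B_v}m_b$. On $B_v$, the vectors $y_r$ and $\tilde\xi^*$ have $\ell_1$ norm at most $2m$. Put
$$\mathcal E=\sum_{r=1}^R\|\sqrt{y_r}-\sqrt{y_{r-1}}\|_2^2 .$$

*The logarithmic part of (3).* By Jensen's inequality, the average of $\tilde\xi\ln\tilde\xi$ over round $r$ is at least $y_r\ln y_r$, and $\ell_{r-1}\le\ln y_{r-1}$. Hence
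$$\operatorname{avg}\,\langle\ln\tilde\xi-\ell_{r-1},\tilde\xi-\tilde\xi^*\rangle\ge\langle y_r,\ln y_r-\ln y_{r-1}\rangle-\langle\ell_r-\ell_{r-1},\tilde\xi^*\rangle .$$
For positive numbers,
$$y\ln(y/y')\ge2y\big(1-\sqrt{y'/y}\big)=y-y'+(\sqrt y-\sqrt{y'})^2 .$$
Sum over $r$, and use $y_R\ge y_0$ and $\ell_R-\ell_0\le\Lambda\mathbf 1$. The logarithmic part contributes at least
$$32\kappa_v(\mathcal E-2\Lambda m).\tag{5}$$

*One row.* Fix a row $a$ and let $u^*=\langle|a|,\tilde\xi^*\rangle$. Since $\langle a,\xi^*\rangle=0$, the row contributes
$$\mathcal W_a=\sum_{r=1}^R(\lambda_{r-1}+\dot\lambda_{r-1})e_r-\sum_{r=1}^R\dot\mu_{r-1}(u_r-u^*).$$
Summation by parts, with $\dot\nu_0=0$, gives
$$\sum(\lambda_{r-1}+\dot\lambda_{r-1})e_r=\sum\lambda_re_r+\sum\dot\lambda_{r-1}\dot e_r-\dot\lambda_Re_R,$$
$$-\sum\dot\mu_{r-1}(u_r-u^*)=\sum(\mu_r-\dot\mu_r-\dot\mu_{r-1})\dot u_r-\mu_{R-1}u_R+u_0+(\mu_{R-1}-1)u^* .$$
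Because the $\nu_r$ are unit vectors,
$$\lambda_re_r+\mu_r\dot u_r=\langle\nu_r,Z_r-Z_{r-1}\rangle=\|Z_r\|-\|Z_{r-1}\|+\tfrac12\|Z_{r-1}\|\,\|\dot\nu_r\|^2 .$$
Let $\omega_r=\sqrt{u_{r-1}}\,\|\dot\nu_r\|$ and $D_r=\langle|a|,|\dot y_r|\rangle$. We have $|\dot e_r|,|\dot u_r|\le D_r$, $|e_R|\le u_R$, $\|Z_0\|=u_0$, $\|Z_{r-1}\|\ge u_{r-1}$ and $\mu_r\in[0,1]$. The three identities therefore give
$$\mathcal W_a\ge|S_R|-3u_R-u^*+\tfrac12\sum\omega_r^2-\sum\big(\|\dot\nu_r\|+2\|\dot\nu_{r-1}\|\big)D_r.\tag{6}$$

Let $h_r$ be the Euclidean norm of $\sqrt{y_r}-\sqrt{y_{r-1}}$ on the support of $a$. By Cauchy–Schwarz, $D_r\le h_r(2\sqrt{u_{r-1}}+h_r)$. By the triangle inequality, $\sqrt{u_{r-1}}\le\sqrt{u_{r-2}}+h_{r-1}$ for $r\ge2$. Put $\omega_0=h_0=0$. Since $\|\dot\nu_r\|\le2$,
$$\|\dot\nu_r\|D_r\le2\omega_rh_r+2h_r^2,\qquad\|\dot\nu_{r-1}\|D_r\le2\omega_{r-1}h_r+4h_{r-1}h_r+2h_r^2 .$$
So the last sum in (6) is at most $6\|\omega\|_2\|h\|_2+14\|h\|_2^2\le\frac12\|\omega\|_2^2+32\|h\|_2^2$. Thus
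$$\mathcal W_a\ge|S_R|-3u_R-u^*-32\sum_rh_r^2 .$$

*All rows.* Each coordinate occurs in at most $\kappa_v$ rows, so
$$\sum_a\mathcal W_a\ge\sum_a|S_R|-8M_v-32\kappa_v\mathcal E .$$
Adding (5) cancels $\mathcal E$ and leaves $\sum_a|S_R|-(8+64\Lambda)M_v\ge\sum_a|S_R|-K_v$. ∎

### 5.2 Proof of Theorem 5.1

Suppose that $v$ completes $P_v$ phases. By Lemma 5.2, a completed phase $p$ contributes at least $3\cdot2^p\rho_0$ to
$$\int_0^1\rho_v(t)\langle F_v(t),\xi(t)-\xi^*\rangle\,dt .$$
The unfinished phase contributes at least $-2^{P_v}\rho_0$. So the integral is at least $\rho_0(2^{P_v+1}-3)$, which is at least $-\rho_0$.

Integrating (4) with $\xi=\xi^*$ gives
$$\langle c,\bar\xi\rangle+\rho_0\sum_v(2^{P_v+1}-3)\le\langle c,\xi^*\rangle .$$
This implies $\langle c,\bar\xi\rangle\le\langle c,\xi^*\rangle+\varepsilon$. Since $\langle c,\bar\xi\rangle\ge0$, it also implies $2^{P_v+1}\le2+|V|+U/\rho_0$ for every $v$. Hence each constraint has at most $P$ phases.

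One round changes $\sum_a|S_r|$ by at most $M_v$, so every phase ends with $\sum_a|S_r|\le5K_v$. The vectors $(S_r)_a$ at the ends of the phases sum to $R_vA_v\bar\xi$. Therefore $\|A_v\bar\xi\|_1\le5K_vP/R_v\le\eta_v$. ∎

## 6 Rounding the fractional assignment

The rounding in [BCFN19] solves further linear programs. We replace them by well-conditioned quadratic programs.

**Lemma 6.1 (Fast rounding).** Let $\sigma$ be a fractional assignment with $E$ nonzero entries. In time $\tilde O(E\Delta^2)$ we can find, with high probability, an integral assignment $\sigma'$ with $T(\sigma')\le2T(\sigma)$ and $|L_{ij}(\sigma')-L_{ij}(\sigma)|\le6\Delta+7$ for all $i\in[k]$ and $0\le j\le l$.

*Proof.* We perform $J=\Theta(\log n)$ steps of the following kind.

*One step.* Let $F>0$ be the number of entries strictly between $0$ and $1$. Call a load *active* if it involves more than $6(\Delta+1)$ of them. Each entry occurs in at most $\Delta+1$ loads, so at most $F/6$ loads are active.

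A point with one fractional entry has at least two. Pairing fractional entries of the same point therefore gives $p\ge F/3$ disjoint pairs. For $y\in[-1,1]^p$ and a pair $e=((x,i),(x,i'))$, move the amount $y_e\min(\sigma(x,i),\sigma(x,i'))$ from the second entry to the first. The result is a fractional assignment. At least one of the values $y_e=\pm1$ turns an entry into zero.

The active loads change by $By$. The matrix $B$ has at most $p/2$ rows. Each column has at most $2(\Delta+1)$ nonzeros, of magnitude at most $1/2$.

Draw $g\sim\mathcal N(0,s^2I_p)$ for a large absolute constant $s$. For $\nu=\Theta(J^2\log n)$, let
$$y(g)=\operatorname*{argmin}_{y\in[-1,1]^p}\ \|y-g\|_2^2+\nu\|By\|_2^2 .$$

*Active loads barely change.* Let $y=y(g)$ and $y'=y(g')$. Adding their optimality conditions gives
$$\|y-y'\|^2+\nu\|B(y-y')\|^2\le\langle g-g',y-y'\rangle\le\|y-y'\|^2+\tfrac14\|g-g'\|^2 .$$
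So each coordinate of $By(g)$ is a $1/(2\sqrt\nu)$-Lipschitz function of $g$. It is odd, so its mean is zero. Gaussian concentration gives $\|By(g)\|_\infty\le1/(2J)$ with high probability.

*Many coordinates reach $\pm1$.* Suppose that the set $I=\{e:|y_e|<1\}$ has more than $3p/4$ elements. By optimality, $(g-y)_I$ lies in the row space of the column submatrix $B_I$. Hence the projection of $g_I$ onto $\ker B_I$ has squared norm at most $p$. This kernel has dimension at least $p/4$.

For fixed $I$, the exponential Markov inequality bounds the probability of such a short projection by $e^p(1+2s^2)^{-p/8}$. Take a union bound over the $2^p$ sets $I$. For large $s$, at least $p/4$ coordinates equal $\pm1$ with probability at least $3/4$.

*Computation.* Start from $y=0$ and repeatedly minimize exactly over a uniformly random coordinate, at cost $O(\Delta)$ per update. The objective is $2$-strongly convex, and its second derivative in each coordinate is at most $2(1+\nu\Delta)$. The standard analysis of coordinate descent [RT14] shows that each update multiplies the expected gap by at most $1-1/(p(1+\nu\Delta))$.

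After $\tilde O(p\Delta)$ updates, the iterate is within $1/(4nJ)$ of $y(g)$ with high probability. Move every coordinate within $1/(4nJ)$ of $\pm1$ to that value, and apply the resulting vector $\hat y$. Each row of $B$ has at most $n$ nonzeros, so $\|B\hat y\|_\infty\le1/J$ with high probability.

*Combining the steps.* For a fixed sequence of coordinates, $\hat y$ is an odd function of $g$. So the expected value of $T$ is unchanged, and each $\hat y_e$ is equally likely to be $1$ or $-1$. The expected number of coordinates at $\pm1$ is at least $p/8$. Thus at least $p/16\ge F/48$ entries become zero in expectation, and after $J$ steps the assignment is integral with high probability.

A load changes by at most $1$ in total while it is active, and by at most $6(\Delta+1)$ afterwards. By Markov's inequality, the cost bound holds with probability at least $1/2$. All conclusions can be checked, so $O(\log n)$ repetitions suffice. ∎

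## 7 The factor $\Gamma$ is necessary

In the *Hitting Set problem*, we are given lists $A,B$ of Boolean vectors. We must decide whether every $a\in A$ has a *partner*, that is, some $b\in B$ with $\langle a,b\rangle=0$. We use two hypotheses, both for randomized algorithms.

- The **Hitting Set conjecture** [AVW16] says that for each $\varepsilon>0$ there is a $C$ such that the problem cannot be solved in time $O(N^{2-\varepsilon})$ when $|A|=|B|=N$ and the dimension is $C\log N$.
- **$\forall\exists$-SETH** [ABHS20] says that for all $\varphi\in(0,1)$ and $\varepsilon>0$ there is a $w$ for which the following cannot be decided in time $O(2^{(1-\varepsilon)m})$. Given a $w$-CNF on $m$ variables, does every assignment to the first $\lceil\varphi m\rceil$ variables extend to a satisfying one?

Take $\varphi=1/(1+\gamma)$, and represent each partial assignment by the clauses that it does not satisfy. This shows that $\forall\exists$-SETH excludes time $O(N^{1+\gamma-\varepsilon})$ for $|A|=N$, $|B|\le N^\gamma$ and polylogarithmic dimension.

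**Theorem 7.1 (Lower bound).** Fix a finite $z\ge1$, an integer $c\ge1$, and $0<\varepsilon<\gamma\le1$. Consider finding an $(l\log n)^c$-fair clustering of cost at most $(l\log n)^c\cdot\mathsf{OPT}$, for points in $\{0,1\}^{O(\log n)}$ with all $\alpha_j=\beta_j=1/2$. There is a constant $C$ such that:

1. Under $\forall\exists$-SETH, no algorithm takes time $O(n^{1+\gamma-\varepsilon})$ on all instances with $\Gamma\le n^\gamma$ and $l\le\log^Cn$.
2. Under the Hitting Set conjecture, no algorithm takes time $O(n^{2-\varepsilon})$ on all instances with $l\le C\log n$.

On the instances of part 1, Theorem 4.1 takes time $\tilde O(n^{1+\gamma+\delta})$. So the exponents match.

### 7.1 The gadget

Let $q\ge4$ be a power of two, let $\mathsf H$ be a $q\times q$ Hadamard matrix, and let $p$ be a positive integer. Put $W=q^{p/2}$. A *value* is a vector $v=(v^{(0)},\dots,v^{(p)})$ with layers $v^{(t)}\in\{0,\pm1\}^q$. We identify vectors in $\mathbb Z^q$ with vectors supported on layer $0$.

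For each of the $q(p+1)$ coordinates, create two groups $P^+$ and $P^-$. An *item* of value $v$ consists of two points, its *twins*, each said to have value $v$. In a coordinate equal to $+1$, both twins lie in $P^+$ only. In a coordinate equal to $-1$, both lie in $P^-$ only. In a zero coordinate, the first twin lies in neither group and the second lies in both. It follows that a cluster of whole items with total value zero is $0$-fair.

Define $h(v)=\sum_{t=0}^p\mathsf H^{-t}v^{(t)}$, and extend $h$ additively to sets of points. We call the following values and their negatives *ballast*:

- the unit vector $e_j$ in layer $t<p$ together with $-\mathsf He_j$ in layer $t+1$;
- the unit vector $e_j$ in layer $p$.

**Lemma 7.2 (Ballast is expensive to use).**

1. Every cluster $K$ of a $\lambda$-fair clustering has $\|h(K)\|_\infty\le4\lambda\sqrt q$.
2. Every ballast value $v$ has $\|h(v)\|_\infty\le1/W$.
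3. Every $y\in\mathbb Z^q$ is the total value of at most $2W^2\|y\|_1$ ballast items.

*Proof.* The matrix $\mathsf H^{-1}$ scales Euclidean norms by $q^{-1/2}\le1/2$. Each coordinate of the total value of $K$ equals $|K\cap P^+|-|K\cap P^-|$, which has magnitude at most $2\lambda$. This gives part 1. Ballast of the first kind has $h=0$, and ballast of the second kind has $\|h\|_2=1/W$, which gives part 2.

A signed unit vector in layer $t<p$ is one ballast value plus $q$ signed unit vectors in layer $t+1$. So a signed unit vector in layer $0$ needs at most $1+q+\dots+q^p\le2W^2$ items. ∎

### 7.2 Proof of Theorem 7.1

Let $|A|=N$ and $|B|\le N^\gamma$, with $\gamma=1$ for part 2. Prepend a coordinate that is $0$ on $A$ and $1$ on $B$. Pad with zeros until the dimension is a power of two $q\ge\log_2N$. Write $\bar a=\mathbf 1-a$.

Set $\rho=\lambda=q^{3c}$, $\mu=64\lambda q^2$ and $d=\lceil\log_2(N+1)\rceil$. Choose a constant $p=p(c,z)$ with $W\ge32q^2(2\rho\sqrt d)^z$. We first show how to find partners for half of $A$, assuming that every $a\in A$ has one.

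*Estimating demand.* Let $\theta=\varepsilon/4$. Sample each $a$ independently with probability $N^{-\theta}$, and find its first partner in $B$ by exhaustive search. Let $\chi_b$ be the number of times $b$ is found, and put $\nu_b=\lceil2N^\theta(\chi_b+12\ln N)\rceil$.

By Chernoff bounds, with high probability each $b$ is the first partner of at most $\nu_b$ vectors of $A$. Also $\sum_b\nu_b=\tilde O(N^{1+\theta})$, and the search takes time $\tilde O(N^{1+\gamma-\theta})$.

*The instance.* Put $k=N+1$. Give each $a\in A$ its own nonzero vertex of $\{0,1\}^d$, called its *site*, and place ballast items of total value $-\mu\bar a$ there. At the origin, called the *depot*, place

- $\mu\nu_b$ items of value $b$, for each $b\in B$;
- $\mu N$ items of value $e_j$, for each $j=2,\dots,q$;
- ballast items that bring the total value of the instance to zero.

Then $\mu N\le n=\tilde O(N^{1+\theta})$ and $l=2q(p+1)$. For large $N$ we have $\Gamma\le2|B|+O(q)\le n^\gamma$ and $(l\log n)^c\le q^{3c}$.

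*A cheap fair solution.* Let $b$ be the first partner of $a$. Then $\bar a-b$ is Boolean and has first coordinate $0$. Send to site $a$ exactly $\mu$ items of value $b$, and $\mu$ items of value $e_j$ for each $j$ in the support of $\bar a-b$. Every site now has total value zero, and hence so does the depot. Therefore $\mathsf{OPT}^z\le2N\mu q\,d^{z/2}$.

*Decoding.* Take any $\lambda$-fair clustering of cost at most $\rho\,\mathsf{OPT}$. Call a point *far* if its center is at distance at least $1/2$. The number of far points is at most $E=2N\mu q(2\rho\sqrt d)^z$.

Let $U_a$ be the union of the clusters whose centers are at distance less than $1/2$ from site $a$, and let $k_a$ be their number. Let $E_a$ be the size of the symmetric difference between $U_a$ and the set of points at site $a$. All points in this difference are far, and each far point is counted for at most two sites. So $\sum_aE_a\le2E$ and $\sum_ak_a\le2N$. At least half of the sites therefore have $k_a\le8$ and $E_a\le8E/N$.

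For such a site, let $Y\in\mathbb Z^q_{\ge0}$ be the total value of the non-ballast points of $U_a$. The points at the site have $h=-2\mu\bar a$. By Lemma 7.2,
$$\|Y-2\mu\bar a\|_\infty\le32\lambda\sqrt q+\frac{8E}{NW}\le\frac\mu q .$$
The first coordinate shows that $U_a$ contains at least $2\mu-\mu/q$ points with values in $B$. For each of the at most $q-1$ coordinates with $a_j=1$, at most $\mu/q$ of these points have $b_j=1$. So one of them is a partner of $a$. Scanning the clusters finds all these partners in time $\tilde O(n)$.

*Deciding the instance.* Remove the vectors whose partners have been found. Duplicate the remaining vectors equally often, to obtain a list of length between $N$ and $2N$, and repeat. Give each stage $O(\log N)$ independent attempts, with a time limit on each. Answer "no" if some stage fails to remove half of the vectors, and "yes" if none remain.

A "yes" answer is always correct, since partners are verified. On a yes-instance, all $O(\log N)$ stages succeed with high probability. A clustering algorithm with running time $O(n^{1+\gamma-\varepsilon})$ would give total time
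$$\tilde O\big(N^{1+\gamma-\theta}+N^{(1+\theta)(1+\gamma-\varepsilon)}\big)=\tilde O(N^{1+\gamma-\varepsilon/4}).$$
Since $l=O(q)$, this contradicts the respective hypothesis in both parts. ∎

**Remark 7.3 (Why a violation is allowed).** For finite $z$, the gadget also shows that finding a $0$-fair clustering with a constant ratio $\rho$ is NP-hard, already for $k=2$ on a line.

Take an Exact Cover instance on $q$ elements, padded by singleton sets so that $q$ is a power of two. Create one site with ballast of total value $-\mathbf 1$. At distance $1$, create a depot with an item $\mathbf 1_S$ for each set $S$, and ballast that brings the total to zero. Add the group of all second twins. For each $S$, add the same group with the two twins of $S$ exchanged. All proportions are $1/2$, so a $0$-fair cluster contains both twins of $S$ or neither.

If an exact cover exists, then $\mathsf{OPT}^z\le2q$. Choose $W>2q(2\rho)^z$. The decoding above then gives $\|Y-2\cdot\mathbf 1\|_\infty<1$, so the sets assigned to the site form an exact cover.

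## 8 Conclusion and future work

Fair clustering with overlapping groups has a constant approximation with additive violation $O(\Delta)$ in time almost linear in $n\Gamma\Delta^3$, for every number of clusters. For high-dimensional $k$-median and $k$-means, the dependence on $n\Gamma$ is optimal under $\forall\exists$-SETH.

Our constants are larger than those of [BCFN19], and we have not evaluated the algorithm experimentally. It remains open whether their ratio $\rho+2$ can be reached in time $\tilde O(nk)$ for a constant number of groups. Our lower bound does not cover $k$-center or fixed dimension, where a smaller dependence on $\Gamma$ may be possible.
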